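# Estimation in Partially Linear Models With Missing Covariates and No Positivity Assumption

Claude

*Autonomous unpublished manuscript*

We study the partially linear model $Y=X^T\beta+\nu(Z)+\epsilon$ when $X$ is missing at random and is observed with probability $\pi(Y,Z)$. Liang, Wang, Robins, and Carroll (2004) gave an asymptotically normal but generally inefficient estimator of $\beta$ for $\pi$ bounded away from 0. Here $\pi$ may approach or equal 0. Suppose that $\pi$ is known, that $\nu$ is Hölder of order greater than half the dimension of $Z$, and that moment and nondegeneracy conditions hold. If $E\{(1+Y^2)\pi^{-1}\log(2/\pi)\mid Z\}$ is bounded on some cube, which need not be known, then a closed-form estimator is $\sqrt n$-consistent and, after studentization, asymptotically normal. It attains the semiparametric information bound when $\pi$ is bounded away from 0, and under explicit further conditions when it is not. In these cases $\pi$ may be estimated in a smooth parametric model. For bounded data with nondegenerate $X$, we find the minimax risk up to constants for every sample size and every known joint law of $(Z,\pi)$. The rate is $n^{-1/2}$ exactly when $E(1/\pi\mid Z)$ is finite with positive probability. When that law is unknown, this condition alone guarantees no rate.

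KEY WORDS: Efficient score; Generalized method of moments; Limited overlap; Minimax rate; Missing at random; Two-stage study.

## 1. INTRODUCTION

The effect of an exposure $X\in\mathbb R^p$ on a response $Y$, adjusted for confounders $Z\in[0,1]^d$, is often described by

$$Y=X^T\beta+\nu(Z)+\epsilon,\qquad E(\epsilon\mid X,Z)=0,\tag{1}$$

with $\nu$ unknown. Liang, Wang, Robins, and Carroll (2004), hereafter LWRC, studied (1) when $X$ is observed only with probability $\pi=\pi(Y,Z)$. Write $\tilde X=X-E(X\mid Z)$, $\Sigma_{X|Z}=E(\tilde X\tilde X^T)$, and $a^{\otimes2}=aa^T$. Building on Robins, Rotnitzky, and Zhao (1994), their main theorem gives an estimator with asymptotic covariance matrix

$$\Sigma_\beta=\Sigma_{X|Z}^{-1}\,E\left[\frac{\epsilon^2}{\pi}\tilde X^{\otimes2}-\frac{1-\pi}{\pi}\{E(\tilde X\epsilon\mid Y,Z)\}^{\otimes2}\right]\Sigma_{X|Z}^{-1}.\tag{2}$$

It assumes that $Z$ is scalar, that $(Y,Z)$ has compact support and a smooth density, and that $\pi$, $\nu$, and several regressions of $X$ are smooth. It also assumes positivity, meaning that $\pi$ is bounded away from 0. LWRC characterized the efficient score by an integral equation but did not construct an efficient estimator. Wang (2009) gave further estimators for this model. Graham (2011) and Hristache and Patilea (2017) studied efficiency in related missing-data models through moment restrictions.

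Positivity is a serious restriction when selection depends on the response. It fails under logistic or probit selection on a normal response, and in any two-stage design that leaves some subjects ineligible for the second stage. In two of the three simulation settings of LWRC, (2) is infinite (see Sec. 6).

The failure of positivity is well understood for population means. There the information bound is typically infinite when $E(1/\pi)=\infty$ (Khan and Tamer 2010), and trimmed estimators converge more slowly than $n^{-1/2}$ (Ma and Wang 2020; Dorn 2025). Ma, Zhu, Jiao, and Wainwright (2022) found the minimax risk for a mean over finitely many strata with arbitrary known probabilities. Mou, Ding, Wainwright, and Bartlett (2023) treated regression functions in a reproducing kernel Hilbert space. Another remedy is to concentrate on subjects whose probabilities are not small (Crump, Hotz, Imbens, and Mitnik 2009). In model (1) this remedy is only partly available. Weighting by a function of $Z$ leaves $\beta$ unchanged, but trimming on $\pi(Y,Z)$ selects on the response and causes bias.

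We obtain three results.

1. For known $\pi$, a single estimator gives $\sqrt n$ inference if a conditional moment of the inverse probabilities is bounded on some unknown cube on which $X$ varies given $Z$. Elsewhere $\pi$ is arbitrary. We need moment bounds, an error variance bounded away from 0, and Hölder smoothness of $\nu$ of order greater than $d/2$. No other function need be smooth.
2. Under further conditions, which are automatic under positivity, the same estimator is semiparametric efficient. It remains so when $\pi$ is estimated in a smooth parametric model.
3. For bounded data with nondegenerate $X$ and $\nu$ of smoothness $d/2$, we give a formula for the minimax rate under any known law of $(Z,\pi)$. We also show that the cube in the first result cannot be replaced by an arbitrary set of positive probability.

Section 2 constructs the estimator, and Section 3 gives its large-sample distribution. Section 4 treats efficiency and estimated probabilities, and Section 5 treats optimal rates. Section 6 applies the theory to the simulation designs of LWRC. Section 7 lists limitations. Proofs are in the Appendix.

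## 2. THE MODEL AND ESTIMATORS

Let $\delta$ indicate that $X$ is observed. The data are $n$ independent copies of $(Y,Z,\delta,\delta X)$, and

$$P(\delta=1\mid X,Y,Z)=\pi(Y,Z)\in[0,1].\tag{3}$$

Except in Section 4.2, $\pi$ is known. We put $W=\delta/\pi$, with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

The idea is as follows. With complete data, $\nu$ can be removed by projecting out a large space of functions of $Z$ (Donald and Newey 1994; Cattaneo, Jansson, and Newey 2018). Because $Z$ is always observed, the projection matrix is still available when $X$ is missing. Where $\pi>0$, the resulting bilinear forms have unbiased Horvitz–Thompson estimates. We form many such estimates, each confined to a cube of $Z$ values. For each we compute, from $(Y,Z)$ alone, a bound on the variance caused by small probabilities, and we screen out those for which the bound is not small. The rest are combined by the generalized method of moments.

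Choose integers $N,J\to\infty$ with

$$\log N=o(\log n),\qquad J^4=o(\log N).\tag{4}$$

One choice is $N=\lceil\exp\sqrt{\log n}\rceil$ and $J=\lceil(\log n)^{1/9}\rceil$. Put $m=\lfloor n/N\rfloor$, $t=N^{1/64}$, and $\tau=N^{3/4}$. Divide $[0,1]^d$ into $k$ equal *fine cubes*, where $k$ is the largest power of $2^d$ not exceeding $m/\log m$.

We use two kinds of test functions. The first kind, $H(x,z)$, is the indicator of the product of a dyadic cube in $\mathbb R^p$ and a dyadic cube in $[0,1]^d$. The second kind, $g(y,z)$, is the indicator of the product of a dyadic interval and a dyadic cube in $[0,1]^d$. List all of them in one sequence, so that the $z$-cube $U_j$ of the $j$th has side at least $2^{-j}$. For large $n$, each of $U_1,\dots,U_J$ is then a union of fine cubes.

*Step 1.* Split the first $Nm$ observations into $N$ batches of size $m$. An overline denotes an average over batches. In each batch, let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the vectors $\{f(Z_i)\}_{i\le m}$, where $f$ is a polynomial of degree at most $\lfloor d/2\rfloor$ on each fine cube. Put $M=I-\Pi$.

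*Step 2.* Put $W_{ii}=W_i$, and $W_{il}=W_iW_l$ for $i\ne l$. In each batch and for $j\le J$, compute, according to the kind of the $j$th test function,

$$\xi_j(b)=m^{-1/2}\sum_{i,l}M_{il}W_{il}H_j(X_i,Z_i)(Y_l-X_l^Tb)\quad\text{or}\quad \xi_j(b)=m^{-1/2}\sum_i(W_i-1)g_j(Y_i,Z_i).\tag{5}$$

*Step 3.* Put $v_i=(1+Y_i^2)/\pi_i$ and $e_i=(1+Y_i^2)(1/\pi_i-t)_+$. In each batch compute

$$T_j=m^{-1}\sum_i e_i\Big(1+\sum_{l\ne i}|\Pi_{il}|v_l^{1/2}\Big)^2,\tag{6}$$

where both sums run over subjects with $Z\in U_j$. Set $T_j=\infty$ if any such subject has $\pi=0$. Define

$$\chi_j=1(T_j\le\tau),\qquad \hat w_j=\{1-J^4\,\overline{\min(T_j,\tau)}\}_+,\qquad \hat\eta(b)=\{\hat w_j\chi_j\xi_j(b)\}_{j\le J}.$$

*Step 4.* Write $\overline{\hat\eta(b)}=\overline{\hat\eta(0)}-\sqrt m\,\hat\Delta b$, which defines the $J\times p$ matrix $\hat\Delta$. Let $\tilde\beta$ minimize $|\overline{\hat\eta(b)}|^2$, and put

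$$\hat\Omega=\overline{\hat\eta(\tilde\beta)^{\otimes2}},\qquad \hat A=\hat\Omega+J^{-1}I,\qquad \hat B=\hat A^{-1}\hat\Delta(\hat\Delta^T\hat A^{-1}\hat\Delta)^{-1}.$$

The estimator and its covariance estimate are

$$\hat\beta=m^{-1/2}\hat B^T\,\overline{\hat\eta(0)},\qquad \hat\Sigma=\hat B^T\hat\Omega\hat B.\tag{7}$$

They may be defined arbitrarily if $\hat\Delta$ has rank less than $p$.

*Remark 1.* Reaching an information bound through a growing list of moments is an idea of Chamberlain (1987); see also Newey (2004). Regularized weight matrices were studied by Carrasco and Florens (2000). The additional difficulty here is that an unknown part of the list consists of statistics that are biased or have infinite variance. Step 3 deals with these.

## 3. MAIN RESULTS

### 3.1 Asymptotic Distribution of $\hat\beta$

Call a dyadic cube $U\subset[0,1]^d$ *stable* if

$$E\{(1+Y^2)\pi^{-1}\log(2/\pi)\mid Z\}\ \text{ is essentially bounded on }\{Z\in U\}.\tag{8}$$

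Let $G$ be the union of the stable cubes. The bound in (8) may differ from cube to cube, and the estimator does not use $G$. Write $\sigma^2=E(\epsilon^2\mid X,Z)$.

*Assumption 1.*

(a) $\nu$ is Hölder of order $\alpha>d/2$ on $[0,1]^d$.

(b) For positive constants $c$ and $C$, almost surely, $\sigma^2\ge c$, $E(Y^2+\epsilon^4\mid Z)\le C$, and $E(|X|^2\mid Y,Z)\le C(1+Y^2)$.

(c) $E\{\operatorname{cov}(X\mid Z)1(Z\in G)\}$ is positive definite.

Our benchmark is the class of augmented inverse probability weighted estimating functions that are supported on $G$ and use the true nuisance functions:

$$\Psi=W\epsilon H(X,Z)-(W-1)g(Y,Z),\qquad E(H\mid Z)=0,\qquad H=g=0\ \text{ for }Z\notin G.\tag{9}$$

Both terms of $\Psi$ are required to be square integrable. Let $\mathcal S$ be the $L^2$ closure of this class. For a function $s$ of the full data $(X,Y,Z)$, write

$$\mathcal Os=\delta s+(1-\delta)E(s\mid Y,Z).$$

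Let $S_\beta=\mathcal O(\epsilon X/\sigma^2)$, let $S_G$ be its coordinatewise projection on $\mathcal S$, and put $\mathcal I_G=E(S_G^{\otimes2})$.

A $p$-vector $\Psi$ of the form (9) satisfies $E(\Psi S_G^T)=E(HX^T)$. By the Cauchy–Schwarz inequality, $\mathcal I_G^{-1}$ is therefore the infimum of the sandwich covariance matrices over (9). Matrix inequalities are in the positive semidefinite order.

**Theorem 1.** Suppose that $\pi$ is known and Assumption 1 holds. Then $\mathcal I_G$ is positive definite. There are nonrandom matrices $\Sigma_n$, with eigenvalues bounded away from 0, such that

$$\Sigma_n\le\mathcal I_G^{-1}+o(1),\qquad \hat\Sigma-\Sigma_n\to_p0,\qquad \Sigma_n^{-1/2}\sqrt n(\hat\beta-\beta)\to_d \text{normal}(0,I).$$

See Section A.2 for the proof. Wald confidence regions based on (7) thus have asymptotically correct coverage and diameter of order $n^{-1/2}$, whatever the behavior of $\pi$ outside $G$.

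### 3.2 Comparison With the Estimator of LWRC

Suppose that $P(Z\in G)=1$ and $E(\epsilon^2|\tilde X|^2/\pi)<\infty$. The choice $H=\tilde X$, $g=E(\tilde X\epsilon\mid Y,Z)$ then belongs to (9), so $\mathcal I_G^{-1}\le\Sigma_\beta$.

Under the conditions of LWRC, $Y$ is bounded and hence so is $\epsilon$. Also, $E(|X|^2\mid Y,Z)$ is bounded and every cube is stable. Their conditions therefore imply Assumption 1, apart from the lower bound on $\sigma^2$.

For scalar $Z$, Theorem 1 replaces two derivatives of $\nu$ by any Hölder exponent above $1/2$. It needs no density for $(Y,Z)$. It needs no continuity of $\pi$, $E(X\mid Z)$, or $E(X\mid Y,Z)$.

## 4. ASYMPTOTIC SEMIPARAMETRIC EFFICIENCY

### 4.1 Attaining the Information Bound

Let $\Lambda$ be the space of square-integrable, mean-0 functions $\lambda(X,Y,Z)$ for which $E(\epsilon\lambda\mid X,Z)$ is a polynomial in $Z$. Its closure is the usual full-data nuisance tangent space. Indeed, its orthogonal complement is $\{\epsilon H:E(H\mid Z)=0\}$, as in LWRC (sec. A.6); we verify this in Section A.3.

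The efficient score $S_{\rm eff}$ is the residual of $S_\beta$ after projection on the closure of $\mathcal O\Lambda$. The information is $\mathcal I=E(S_{\rm eff}^{\otimes2})$ (Bickel, Klaassen, Ritov, and Wellner 1993; Robins et al. 1994). Because $\mathcal S$ is orthogonal to $\mathcal O\Lambda$, $S_G$ is also the projection of $S_{\rm eff}$ on $\mathcal S$. Hence $\mathcal I_G\le\mathcal I$. The following conditions give equality.

*Assumption 2.*

(a) There is a finite function $\kappa(z)$ such that $E(\epsilon^2/\pi\mid X,Z)\le\kappa(Z)\sigma^2$ almost surely on $\{Z\in G\}$.

(b) There is a function $\rho(y,z)\ge0$ such that, almost surely on $\{Z\notin G\}$,

$$P(X\in\cdot\mid Y,Z)\ge\rho(Y,Z)P(X\in\cdot\mid Z)\quad\text{and}\quad\inf_{y_0\in\mathbb R}E\{\rho(Y,Z)(Y-y_0)^2/\pi\mid Z\}=\infty.$$

Part (b) says that outside $G$ the weights have infinite variance, and $X$ cannot be recovered from $(Y,Z)$ where the weights are large. Under positivity and Assumption 1, part (a) holds with constant $\kappa$ and part (b) is vacuous.

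**Theorem 2.** Suppose that $\pi$ is known and Assumption 1 holds. Then Assumption 2 implies $\mathcal I_G=\mathcal I$. Whenever $\mathcal I_G=\mathcal I$,

$$\sqrt n(\hat\beta-\beta)=\mathcal I^{-1}n^{-1/2}\sum_{i=1}^nS_{{\rm eff},i}+o_p(1),\qquad\hat\Sigma\to_p\mathcal I^{-1}.\tag{10}$$

In particular, the bound derived by LWRC is attained without solving their integral equation. The gain can be arbitrarily large even under positivity. In the homoscedastic null example of LWRC (sec. 4.2), with $\pi=\pi(Z)$ and constant $\operatorname{cov}(X\mid Z)$, the ratio of (2) to the bound is $E(\pi)E(1/\pi)$.

### 4.2 Estimated Selection Probabilities

Now let $\pi=\pi_{\psi_0}$ belong to a family indexed by $\psi$ in an open subset of a Euclidean space. Suppose that there is a function $F(Y,Z)$ with $E(F^2)<\infty$ such that, for $\psi$ near $\psi_0$,

$$e^{-F|\psi-\psi_0|}\frac{\pi}{1-\pi}\le\frac{\pi_\psi}{1-\pi_\psi}\le e^{F|\psi-\psi_0|}\frac{\pi}{1-\pi}.\tag{11}$$

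If $E(Y^4)<\infty$, this covers logistic and probit models that are linear in $Y$ and in bounded functions of $Z$.

**Theorem 3.** Suppose that Assumption 1 and (11) hold and that $\mathcal I_G=\mathcal I$. Let $\hat\psi$ be a $\sqrt n$-consistent estimator, rounded to a grid of mesh $n^{-1/2}$. Then (10) remains true when Steps 1–4 use $\pi_{\hat\psi}$ in place of $\pi$.

The rounding is Le Cam's discretization device (see van der Vaart 1998, sec. 5.7).

## 5. OPTIMAL RATES FOR ARBITRARY SELECTION PROBABILITIES

### 5.1 The Minimax Rate

We next ask what is possible when there may be no stable cube. Let $Q$ be any probability law on $[0,1]^d\times[0,1]$, and fix $c_0\in(0,1]$. Let $\mathcal P(Q)$ consist of the distributions that satisfy (1), (3), and the following conditions:

- $(Z,\pi(Y,Z))$ has law $Q$.
- $|Y|\le2$, $X\in[-1,1]^p$, $|\beta|\le1$, and $\operatorname{cov}(X\mid Z)\ge c_0I$.
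- $\nu$ lies in the unit Hölder ball of order $d/2$.

Let $q_z$ be the quantile function of $\pi$ given $Z=z$. Define

$$V_r(z)=\int_r^1\frac{ds}{q_z(s)},\qquad r_n(Q)=\inf\left\{r\in(0,\tfrac12):\ nr^2E\frac1{V_r(Z)}\ge1\right\},\tag{12}$$

with $r_n(Q)=1/2$ if the set is empty. Thus $V_r(z)$ is what remains of $E(1/\pi\mid Z=z)$ after the fraction $r$ with the smallest probabilities is removed. The quantity $nE\{1/V_r(Z)\}$ acts as an effective sample size.

**Theorem 4.** There are positive constants $c$ and $C$, depending only on $(d,p,c_0)$, such that for every $Q$ and every $n\ge2$,

$$c\,r_n(Q)\le\inf_{\check\beta}\sup_{P\in\mathcal P(Q)}E_P|\check\beta-\beta|\le C\,r_n(Q).$$

The infimum is over all estimators, which may use $Q$ and the function $\pi$. Moreover,

$$\sqrt n\,r_n(Q)\to\left[E\left\{\frac1{E(1/\pi\mid Z)}\right\}\right]^{-1/2}\in(0,\infty].\tag{13}$$

Hence the minimax risk is of order $n^{-1/2}$ if and only if $P\{E(1/\pi\mid Z)<\infty\}>0$. It tends to 0 if and only if $P(\pi=0\mid Z)$ has essential infimum 0.

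*Remark 2.* If $q_z$ does not depend on $z$, then (12) is a trade-off of the kind found for a mean by Ma et al. (2022). For $q_z(s)=s^\gamma$, it gives $n^{-1/2}$ for $\gamma<1$, $(\log n/n)^{1/2}$ for $\gamma=1$, and $n^{-1/(1+\gamma)}$ for $\gamma>1$.

In general the values of $V_r(Z)$ are averaged harmonically, and the answer differs from that for a mean. Let $Z$ be uniform on $[0,1]$, and let $\pi\in\{0,1\}$ with $P(\pi=0\mid Z)=Z^\gamma$, $\gamma>0$. At almost every $Z$, part of the population is never sampled. Nevertheless $r_n(Q)$ is of order $n^{-\gamma/(2\gamma+1)}$. Similar exponents arise for conditional moment inequalities (Armstrong 2014).

### 5.2 The Need for a Local Condition

Theorem 4 needs only a favorable set of positive probability, but its estimator knows $Q$. Theorem 1 does not use $Q$, but it needs a favorable cube. The next result shows that one cannot dispense with both requirements.

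**Theorem 5.** Let $p=d=1$ and $\pi(y,z)=1(|y|\le1)$. Take any estimators $\check\beta_n$, based only on the data and $\pi$, and any sequence $a_n\to\infty$. There is a fixed distribution under which $a_n(\check\beta_n-\beta)$ is not bounded in probability, although it satisfies (1), (3), and Assumption 1(a)–(b), with $Z$ uniform, $\nu=0$, $\operatorname{var}(X\mid Z)=1$, and

$$P\{E(1/\pi\mid Z)=1\}>0.$$

## 6. THE SIMULATION DESIGNS OF LWRC

The simulations of LWRC combine standard normal errors with probit selection, so they lie outside the scope of positivity. We take $X$ and $Z$ to be independent, and write $\phi$ and $\Phi$ for the standard normal density and distribution function. The statements below are asymptotic and do not contradict the results that LWRC reported for $n=200$.

*Cases 2 and 3.* Here $X$ is uniform on $[0,1]$, $Z$ is uniform on $[-1,1]$, $Y=\epsilon$, and $\pi=\Phi(Y+u)$ with $u=\operatorname{sign}(Z)Z^2$. As $y\to-\infty$,

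$$\phi(y)/\Phi(y+u)\sim|y|\exp(uy+u^2/2).$$

Hence $K(z)=E(Y^2/\pi\mid Z=z)$ is infinite for $z\le0$. Since $E(\tilde X\epsilon\mid Y,Z)=0$, formula (2) is infinite.

On the other hand, (8) holds on closed subintervals of $(0,1]$. After rescaling $Z$, Assumptions 1 and 2 hold with $\rho=1$, and $G$ corresponds to $\{Z>0\}$. Taking inner products with (9) shows that $S_G=WY(X-\tfrac12)/K(Z)$. By Theorem 2, $\hat\beta$ computed with the true $\pi$ is efficient, with the finite asymptotic variance $12/E\{1/K(Z)\}$.

*Case 1.* Here $X$ and $Z$ are uniform on $[0,1]$, $Y=X/2+\epsilon$, and $\pi=\Phi(2Y)$. For each $n$ there is a second law in model (1), with the same $\pi$ and a density ratio in $[1/2,3/2]$, that has the following property. Under one of the two laws, any estimator errs by at least $n^{-1/5-o(1)}$ with probability above $1/5$. Section A.7 gives the construction. No estimator is therefore $\sqrt n$-consistent uniformly near this design.

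## 7. DISCUSSION

In model (1), the difficulty caused by small selection probabilities is governed by their distribution given $Z$. One favorable region of $Z$ suffices for $\sqrt n$ inference under Assumption 1, and the data can locate it.

The results have several limits. Theorems 1–3 concern a fixed distribution. The tuning in (4) was chosen for the proofs, and we have not studied finite-sample behavior. The lower bound on $\sigma^2$ is not part of the main theorem of LWRC. We do not know whether the logarithm in (8) can be removed. The lower bound in Theorem 4 uses a least favorable selection function with the given law $Q$, and a particular selection function may allow a faster rate. Finally, we have not treated nonparametric estimation of $\pi$ or clustered data, both of which LWRC considered under positivity.

## APPENDIX: PROOFS

### A.1 Three Lemmas

Assumption 1 is in force in Sections A.1–A.4, and $n$ is large. We may take $\alpha\le\lfloor d/2\rfloor+1$. Within a batch, a function is identified with the vector of its values. Let $\Pi_0$ be $\Pi$ with its diagonal set to 0.

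The matrix $\Pi$ is block diagonal over the fine cubes, and the blocks have bounded rank. Therefore

$$\sum_{i,l}\Pi_{il}^2=\operatorname{tr}\Pi\le Ck=o(m),\qquad\sum_i\Big(\sum_l|\Pi_{il}|\Big)^2\le Cm,\qquad\|\Pi_0\|\le1.\tag{A.1}$$

For the second bound, note that $(\sum_l|\Pi_{il}|)^2$ is at most $\Pi_{ii}$ times the size of the block containing $i$. Taylor's theorem and the density of dyadic step functions give

$$|M\nu|\le C\sqrt m\,k^{-\alpha/d},\qquad E|Mf|^2=o(m)\ \text{ whenever }Ef^2(Z)<\infty.\tag{A.2}$$

The first bound also holds for any fixed polynomial in place of $\nu$. By (4), $\sqrt n\,k^{-\alpha/d}=O(n^{-c})$ for some $c>0$. Because $\Pi$ is block diagonal, all sums in (5) may be restricted to subjects with $Z\in U_j$, and we do so.

We use two moment inequalities. If $(f_i,g_i)$ are independent pairs of mean-0 variables, then expanding the square gives

$$E\Big(\sum_{i\ne l}\Pi_{il}f_ig_l\Big)^2\le2\sum_{i\ne l}\Pi_{il}^2\,Ef_i^2\,Eg_l^2.\tag{A.3}$$

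For martingale differences $f_i$, the square function inequality (Burkholder 1973) and Minkowski's inequality give

$$\Big\|\sum_if_i\Big\|_4^2\le C\sum_i\|f_i\|_4^2.\tag{A.4}$$

We compare the actual study with one in which positivity holds at level $1/t$. Put $\pi^\circ=\max(\pi,1/t)$. Generate $\delta=1(\zeta\le\pi)$ and $\delta^\circ=1(\zeta\le\pi^\circ)$ from one uniform variable $\zeta$, independent of the full data. Then $W^\circ=\delta^\circ/\pi^\circ$ is at most $t$ and has conditional mean 1. Where $\pi>0$,

$$E\{(W-W^\circ)^2\mid X,Y,Z\}=(1/\pi-t)_+.\tag{A.5}$$

Define $D_j$ by $\xi_j(b)=\xi_j(\beta)-\sqrt mD_j^T(b-\beta)$. Let $\xi_j^\circ$ and $D_j^\circ$ be $\xi_j(\beta)$ and $D_j$ computed with $W^\circ$ in place of $W$. Put

$$\mu_j=ED_j^\circ,\qquad\theta_j=E\min(T_j,\tau),\qquad w_j=(1-J^4\theta_j)_+.$$

For the first kind of test function, $\mu_j^T=m^{-1}E(H_j^TMX)$, where $X$ has rows $X_i^T$. For the second kind, $\mu_j=0$.

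**Lemma A.1.** The following hold with constants that do not depend on $j\le J$ or on $\pi$.

(a) $|E\xi_j^\circ|\le C\sqrt m\,k^{-\alpha/d}$, $\ \|\xi_j^\circ\|_4+\|D_j^\circ\|_2\le Ct^2$, and $|\mu_j|\le C$.

(b) Condition on all $(Y_i,Z_i)$. On $\{T_j<\infty\}$, both $\xi_j(\beta)-\xi_j^\circ$ and $\sqrt m(D_j-D_j^\circ)$ have mean 0 and second moment at most $CT_j$.

*Proof.* For the second kind, (a) follows from (A.4) and (b) from (A.5). For the first kind, drop $j$ and put $R=\nu(Z)+\epsilon$ and $h=E(H\mid Z)$. Define

$$a_i=W_i^\circ H_i,\qquad b_i=W_i^\circ R_i,\qquad c_i=W_i^\circ H_iR_i.$$

(a) Condition on all $Z_i$. These variables have means $h_i$, $\nu_i$, and $h_i\nu_i$. With primes denoting centered variables,

$$\sqrt m\,\xi^\circ=h^TM\nu+\sum_i(1-\Pi_{ii})c_i'-a'^T\Pi_0\nu-h^T\Pi_0b'-a'^T\Pi_0b'.\tag{A.6}$$

The first term is at most $Cmk^{-\alpha/d}$ in absolute value, and the others have mean 0. Each primed variable has $L^4$ norm at most $Ct$. By (A.1) and (A.4), the linear terms have $L^4$ norm at most $Ct\sqrt m$. Split the last term into $i<l$ and $i>l$, and apply (A.4) twice to each part. This gives the bound $Ct^2(\sum\Pi_{il}^2)^{1/2}\le Ct^2\sqrt m$.

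Next, $\|\Pi_0\|\le1$ gives $|D^\circ|\le2t^2(m^{-1}\sum|X_i|^2)^{1/2}$. Finally, $\|M\|\le1$ gives $|\mu|\le(E|X|^2)^{1/2}$.

(b) Put $a_i^*=W_iH_i$ and $b_i^*=W_iR_i$. Let $\dot a_i$ and $\dot b_i$ be their conditional means, which are also those of $a_i$ and $b_i$. Assumption 1(b) gives $E(R^2\mid Y,Z)\le C(1+Y^2)$.

By (A.5), the variables $a_i^*-a_i$, $b_i^*-b_i$, and $(W_i-W_i^\circ)H_iR_i$ have mean 0 and second moments at most $Ce_i$. Also, $a_i$ and $b_i^*$ have second moments at most $Cv_i$. The diagonal part of $\sqrt m\{\xi(\beta)-\xi^\circ\}$ therefore has second moment at most $C\sum e_i$. For $i\ne l$, write

$$a_i^*b_l^*-a_ib_l=(a_i^*-a_i)\dot b_l+\dot a_i(b_l^*-b_l)+(a_i^*-a_i)(b_l^*-\dot b_l)+(a_i-\dot a_i)(b_l^*-b_l).$$

Multiply by $\Pi_{il}$ and sum. All four sums have mean 0. The first two have second moments at most $C\sum_ie_i(\sum_{l\ne i}|\Pi_{il}|v_l^{1/2})^2$. By (A.3), the last two have second moments at most $C\sum_{i\ne l}\Pi_{il}^2e_iv_l$. Each bound is at most $CmT_j$. For $D_j$, replace $R$ by a coordinate of $X$. ∎

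Call $j$ stable if $U_j$ is stable. For such $j$, put $h_j=E(H_j\mid Z)$ and define, according to kind,

$$\Psi_j=W\epsilon(H_j-h_j)-(W-1)h_j\nu\quad\text{or}\quad\Psi_j=(W-1)g_j.$$

**Lemma A.2.** For fixed stable $j$ and $l$,

$$w_j\to1,\qquad\mu_j\to E(\Psi_jS_\beta),\qquad E(\xi_j^\circ\xi_l^\circ)\to E(\Psi_j\Psi_l).$$

The $\Psi_j$ with $j$ stable span a dense subspace of $\mathcal S$.

*Proof.* On $U_j$, (8) gives $E(v_i\mid Z_i)\le C$ and $E(e_i\mid Z_i)\le C/\log t$. Conditional independence, Minkowski's inequality, and (A.1) yield $ET_j\le C/\log t$. Hence $w_j\to1$ by (4).

For the first kind, (A.1) and (A.2) give

$$\mu_j^T=m^{-1}E\Big\{\sum_i(1-\Pi_{ii})\operatorname{cov}(H_j,X^T\mid Z_i)+h_j^TM\,E(X\mid Z)\Big\}\to E\{(H_j-h_j)X^T\}.$$

The limit equals $E(\Psi_jS_\beta^T)$. For the second kind both sides are 0.

On $U_j$, the variables $a_i,b_i,c_i$ have bounded second moments given $Z_i$. Subtract $\sum_i(c_i'-a_i'\nu_i-h_ib_i')$ from (A.6). By (A.1)–(A.3), the difference has second moment at most

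$$CE\{(h^TM\nu)^2+\operatorname{tr}\Pi+|M\nu|^2+|Mh|^2\}=o(m).$$

The subtracted summand is $\Psi_j$ with $W^\circ$ in place of $W$; call it $\Psi_j^\circ$. Thus $\xi_j^\circ-m^{-1/2}\sum_i\Psi_{j,i}^\circ\to0$ in $L^2$. For the second kind this difference is 0. Since $1/\pi^\circ\to1/\pi$ and $E\{(1+\epsilon^2)\pi^{-1}1(Z\in U_j)\}<\infty$, dominated convergence gives $E(\Psi_j^\circ\Psi_l^\circ)\to E(\Psi_j\Psi_l)$.

The set $G$ is a countable disjoint union of stable cubes. For the last claim it therefore suffices to approximate a function (9) supported on one stable cube $U$. Dyadic step functions are dense in $L^2$ of any finite Borel measure.

Using the measure $(1/\pi-1)1_U\,dP$, we obtain every square-integrable $(W-1)g$ supported on $U$. Hence we also obtain every $W\epsilon(H_j-h_j)$ with $U_j\subset U$. Next use the measure $E(\epsilon^2/\pi\mid X,Z)1_U\,dP$. The map $H\mapsto W\epsilon\{H-E(H\mid Z)\}$ is continuous on its $L^2$ space, because $E(\epsilon^2/\pi\mid Z)$ is bounded on $U$ and $\sigma^2\ge c$. This gives the first term of (9). ∎

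Let $\eta=(w_j\xi_j^\circ)_{j\le J}$ and $\Omega=E(\eta^{\otimes2})$, and let $\Delta$ have rows $w_j\mu_j^T$. Call a quantity *negligible* if its norm is $O_p(N^{-c})$ for some $c>0$. By (4), it stays negligible when multiplied by any power of $J$. Call $j$ *active* if $\theta_j\le2J^{-4}$.

**Lemma A.3.** With probability tending to 1, $\hat w_j=w_j=0$ for all inactive $j$. For active $j$, $E(\chi_j|D_j|^2)\le Ct^4$. The matrices $\hat\Delta-\Delta$ and $\overline{\eta^{\otimes2}}-\Omega$ are negligible, and

$$\overline{|\hat\eta(\beta)-\eta|^2}=O_p(J^{-3}),\qquad\sqrt N\,\big|\overline{\hat\eta(\beta)-\eta}\big|=O_p(J^{-3/2}).\tag{A.7}$$

*Proof.* The variance of $\overline{\min(T_j,\tau)}$ is at most $\tau\theta_j/N=N^{-1/4}\theta_j$. For inactive $j$, Chebyshev's inequality gives $P(\hat w_j>0)\le2J^4N^{-1/4}$, and a union bound proves the first claim. For active $j$, the same variance bound gives

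$$\max_{j\ \rm active}|\hat w_j-w_j|=O_p(J^3N^{-1/8}).\tag{A.8}$$

Let $j$ be active. Then $P(\chi_j=0)\le\theta_j/\tau\le N^{-3/4}$. Write

$$\chi_j\xi_j(\beta)-\xi_j^\circ=\chi_j\{\xi_j(\beta)-\xi_j^\circ\}-(1-\chi_j)\xi_j^\circ.\tag{A.9}$$

By Lemma A.1(b), the first term has mean 0 and second moment at most $C\theta_j\le CJ^{-4}$. By Lemma A.1(a) and Hölder's inequality, the second has second moment at most $Ct^4N^{-3/8}$. Its mean is at most $Ct^2N^{-9/16}=CN^{-1/2-1/32}$ in absolute value. So both (A.9) and $\sqrt N$ times its batch average have second moment at most $CJ^{-4}$.

Also, $\sum_j\overline{\xi_j^{\circ2}}$ and $N\sum_j(\overline{\xi_j^\circ})^2$ are $O_p(Jt^4)$. By (A.8), replacing $\hat w_j\xi_j^\circ$ by $w_j\xi_j^\circ$ therefore has a negligible effect on both expressions in (A.7). Summing over active $j$ proves (A.7).

The decomposition (A.9), applied to $D_j$, gives $E(\chi_j|D_j|^2)\le Ct^4$ and $|E(\chi_jD_j)-\mu_j|\le Ct^2N^{-3/8}$. With (A.8), this shows that $\hat\Delta-\Delta$ is negligible. The fourth moment bound gives $\|\overline{\eta^{\otimes2}}-\Omega\|=O_p(Jt^4N^{-1/2})$. ∎

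### A.2 Proof of Theorem 1

*Upper bound on the variance.* If $a^T\mathcal I_Ga=0$, then $E(H_j\,a^T\tilde X)=0$ for every stable $H_j$. Hence $a^T\tilde X=0$ almost surely on $\{Z\in G\}$, and Assumption 1(c) gives $a=0$. So $\mathcal I_G$ is positive definite. The same argument shows that finitely many of the vectors $E(\Psi_jS_\beta)$ span $\mathbb R^p$. By Lemma A.2, the smallest singular value of $\Delta$ is bounded away from 0. Define

$$A=\Omega+J^{-1}I,\qquad B=A^{-1}\Delta(\Delta^TA^{-1}\Delta)^{-1},\qquad\Sigma_n=B^T\Omega B.$$

Let $B_0$ be a fixed matrix with $p$ columns and finitely many nonzero rows, all with stable indices. Writing $\Psi$ for the vector of the corresponding $\Psi_j$, Lemma A.2 gives

$$\Delta^TA^{-1}\Delta\ge B_0^T\Delta+\Delta^TB_0-B_0^TAB_0\to\mathcal I_G-E(B_0^T\Psi-S_G)^{\otimes2}.$$

By the density statement in that lemma, the last expectation can be made arbitrarily small. Therefore

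$$\Sigma_n+J^{-1}B^TB=(\Delta^TA^{-1}\Delta)^{-1}\le\mathcal I_G^{-1}+o(1),\qquad\|B\|=O(J^{1/2}).\tag{A.10}$$

*Lower bound on the variance.* Fix $s=\epsilon X/\sigma^2-\lambda$ with $\lambda\in\Lambda^p$. Then $E(\epsilon s\mid X,Z)=X-\gamma(Z)$ for a vector of polynomials $\gamma$. Put $\mathcal I_s=E(\mathcal Os)^{\otimes2}\ge\mathcal I$.

In one batch let $L_s=m^{-1/2}\sum_i\mathcal O^\circ s_i$, where $\mathcal O^\circ$ uses $\delta^\circ$ in place of $\delta$. Since $E|\mathcal O^\circ s-\mathcal Os|^2\le E|s|^2/t$, we have $E(L_s^{\otimes2})\to\mathcal I_s$.

The variable $L_s$ is the conditional expectation of $m^{-1/2}\sum s_i$ given the data observed under $\delta^\circ$, and $\xi_j^\circ$ is a function of those data. For the first kind, it follows that

$$\begin{aligned}E(\xi_j^\circ L_s^T)&=m^{-1}E\Big\{H_j^TM(\epsilon+\nu)\sum_is_i^T\Big\}\\&=m^{-1}E\{H_j^TM(X-\gamma)\}+O(\sqrt m\,k^{-\alpha/d})=\mu_j^T+O(\sqrt m\,k^{-\alpha/d}).\end{aligned}$$

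This holds uniformly in $j$, stable or not. For the second kind, $E(\xi_j^\circ L_s^T)=0=\mu_j^T$. Because $B^T\Delta=I$, we get $E(B^T\eta L_s^T)\to I$, and so

$$0\le E(B^T\eta-\mathcal I_s^{-1}L_s)^{\otimes2}=\Sigma_n-\mathcal I_s^{-1}+o(1).\tag{A.11}$$

By (A.10) and (A.11), the eigenvalues of $\Sigma_n$ and the singular values of $A^{-1/2}\Delta$ are bounded away from 0 and $\infty$.

*Linearization.* By Lemma A.3,

$$\sqrt m(\tilde\beta-\beta)=(\hat\Delta^T\hat\Delta)^{-1}\hat\Delta^T\,\overline{\hat\eta(\beta)}=O_p(J^{1/2}t^2N^{-1/2}).$$

Hence $\overline{|\hat\eta(\tilde\beta)-\hat\eta(\beta)|^2}=O_p(J^2t^8/N)$, which is negligible. By (A.7) and the triangle inequality, uniformly in $x\in\mathbb R^J$,

$$\Big|(x^T\hat Ax)^{1/2}-\{x^T(\overline{\eta^{\otimes2}}+J^{-1}I)x\}^{1/2}\Big|\le|x|\,O_p(J^{-3/2}).$$

Now $|x|^2\le Jx^TAx$, and $\overline{\eta^{\otimes2}}-\Omega$ is negligible. Therefore

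$$\|A^{-1/2}(\hat A-A)A^{-1/2}\|=O_p(J^{-1}).\tag{A.12}$$

Put $\Xi=A^{1/2}\hat A^{-1}A^{1/2}$ and $\hat\Gamma=A^{-1/2}\hat\Delta$, so that $A^{1/2}\hat B=\Xi\hat\Gamma(\hat\Gamma^T\Xi\hat\Gamma)^{-1}$. Here $\|\Xi-I\|=O_p(J^{-1})$, and $\hat\Gamma-A^{-1/2}\Delta$ is negligible. Thus $\|A^{1/2}(\hat B-B)\|=O_p(J^{-1})$. Together with (A.12) and $\Omega\le A$, this gives $\hat\Sigma-\Sigma_n=O_p(J^{-1})$.

We also have $E|A^{-1/2}\sqrt N\bar\eta|^2\le J+o(1)$. Using (A.7) once more,

$$\sqrt{Nm}(\hat\beta-\beta)=\sqrt N\hat B^T\,\overline{\hat\eta(\beta)}=\sqrt NB^T\bar\eta+O_p(J^{-1/2}).\tag{A.13}$$

The batches are iid. Lemma A.1(a) gives $\sqrt NB^TE\eta\to0$ and $N^{-1}E|B^T\eta|^4\le CJ^4t^8/N\to0$. Lyapunov's theorem and $Nm/n\to1$ complete the proof. ∎

### A.3 Proof of Theorem 2

We first identify the orthogonal complement of $\Lambda$. Let $f(X,Y,Z)$ be square integrable, with mean 0, and orthogonal to $\Lambda$. Put $H=E(f\epsilon\mid X,Z)/\sigma^2$. Then $f-\epsilon H$ lies in $\Lambda$ and is orthogonal to $\epsilon H$, so $f=\epsilon H$. Orthogonality to $\epsilon\gamma(Z)/\sigma^2$ for all polynomials $\gamma$ gives $E(H\mid Z)=0$. Conversely, every such $\epsilon H$ is orthogonal to $\Lambda$.

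Let $\varphi=\delta\varphi_1(X,Y,Z)+(1-\delta)\varphi_0(Y,Z)$ be a coordinate of $S_{\rm eff}$. Its conditional mean given the full data is orthogonal to $\Lambda$. Hence

$$\pi\varphi_1+(1-\pi)\varphi_0=\epsilon H,\qquad E(H\mid Z)=0,\qquad E(H^2)<\infty.$$

It follows that

$$E\{\operatorname{var}(\epsilon H\mid Y,Z)/\pi\}\le E(\pi\varphi_1^2)<\infty.\tag{A.14}$$

Take $z\notin G$. A variance is a minimum of mean squared deviations, so Assumption 2(b) gives

$$\operatorname{var}(\epsilon H\mid Y=y,Z=z)\ge\rho(y,z)\operatorname{var}[\{y-X^T\beta-\nu(z)\}H\mid Z=z].$$

Suppose that $E(H^2\mid Z=z)>0$. The last variance is either infinite for all $y$, or a nonnegative quadratic in $y$ with leading coefficient $E(H^2\mid Z=z)$. In both cases it is at least $E(H^2\mid Z=z)(y-y_0)^2$ for some $y_0$. Assumption 2(b) and (A.14) therefore force $H=0$ almost surely on $\{Z\notin G\}$.

Consequently $\varphi1(Z\notin G)$ has mean 0 given the full data, and is orthogonal to every $\mathcal Os$. Since $\varphi$ is a limit of such functions, $\varphi1(Z\notin G)=0$.

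On $\{Z\in G\}$ we have $\pi>0$ and $\varphi=W\epsilon H-(W-1)\varphi_0$. After multiplication by $1\{\kappa(Z)\le L\}$, the first term is square integrable by Assumption 2(a), and hence so is the second. Letting $L\to\infty$ shows that $\varphi\in\mathcal S$. Thus $\mathcal I_G=\mathcal I$.

Now assume only that $\mathcal I_G=\mathcal I$. By (A.10), (A.11), and (A.13), for each $s$ as in Section A.2,

$$\sqrt n(\hat\beta-\beta)=\mathcal I_s^{-1}n^{-1/2}\sum_{i=1}^n\mathcal Os_i+R_n+o_p(1),\qquad\limsup_nE|R_n|^2\le\operatorname{tr}(\mathcal I^{-1}-\mathcal I_s^{-1}).\tag{A.15}$$

Here we replaced $\mathcal O^\circ$ by $\mathcal O$ and restored the fewer than $N$ unused observations, each at a cost of $o(1)$ in $L^2$. We can choose $\mathcal Os$ arbitrarily close to $S_{\rm eff}$ in $L^2$. This gives the expansion in (10). With (A.10) and (A.11), it also gives $\Sigma_n\to\mathcal I^{-1}$. ∎

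### A.4 Proof of Theorem 3

The number of grid points within $Cn^{-1/2}$ of $\psi_0$ is bounded. It is therefore enough to prove (10) with $\hat\psi$ replaced by a nonrandom sequence $\psi_n=\psi_0+O(n^{-1/2})$.

Let $\pi_n=\pi_{\psi_n}$ where $F|\psi_n-\psi_0|\le\log2$, and $\pi_n=\pi$ elsewhere. Because $E(F^2)<\infty$, the functions $\pi_n$ and $\pi_{\psi_n}$ agree at all sample points with probability tending to 1. So we may compute the estimator with $\pi_n$. By (11),

$$\pi_n\ge\pi/2,\qquad\pi_n\to\pi,\qquad|\pi_n-\pi|\le C\pi_n(1-\pi_n)F|\psi_n-\psi_0|.$$

Let $P$ be the true law of the sample, and let $P_n$ be its law when the selection probability is $\pi_n$. The chi-squared divergence for one observation is $E[(\pi-\pi_n)^2/\{\pi_n(1-\pi_n)\}]=O(1/n)$. By the Cauchy–Schwarz inequality,

$$P(\mathcal E)\le CP_n(\mathcal E)^{1/2}\quad\text{for every event }\mathcal E.\tag{A.16}$$

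Under $P_n$ the estimator uses the correct probabilities. Lemmas A.1 and A.3 apply, since their constants do not involve $\pi$. The three limits in Lemma A.2 and the limit $E(L_s^{\otimes2})\to\mathcal I_s$ are unchanged, by $\pi_n\ge\pi/2$ and dominated convergence. Hence (A.15) and $\hat\Sigma\to_p\mathcal I^{-1}$ hold under $P_n$.

As a function of the observed data, $\mathcal Os$ does not depend on the selection probability. By (A.16), for each $x>0$,

$$\limsup_nP\Big\{\Big|\sqrt n(\hat\beta-\beta)-\mathcal I_s^{-1}n^{-1/2}\sum_i\mathcal Os_i\Big|>x\Big\}\le Cx^{-1}\{\operatorname{tr}(\mathcal I^{-1}-\mathcal I_s^{-1})\}^{1/2},$$

where $C$ does not depend on $s$. Let $\mathcal Os\to S_{\rm eff}$ in $L^2$ under the true law. The convergence of $\hat\Sigma$ also transfers by (A.16). ∎

### A.5 Proof of Theorem 4

The function $r\mapsto nr^2E\{1/V_r(Z)\}$ is nondecreasing. Since $V_r\ge1/2$, we have $r_n(Q)>0$.

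*Upper bound.* If $r_n(Q)\ge1/4$, use the estimator 0. Otherwise let $r=2r_n(Q)$, so that

$$\bar V=[E\{1/V_r(Z)\}]^{-1}\le nr^2.$$

Put $\ell(z)=\bar V/V_r(z)$, and let $\mu$ be the probability measure $\ell\,dP_Z$. With $\zeta$ uniform on $(0,1)$ and independent of $Z$, define

$$a(z,u)=P\{\zeta>r\mid Z=z,\ q_z(\zeta)=u\}.$$

Then $a=a(Z,\pi)\in[0,1]$ satisfies $E(1-a\mid Z)=r$ and $E(a/\pi\mid Z)=V_r(Z)$. The weight $\omega=\ell(Z)aW$ satisfies, for bounded $f(X,Y,Z)$,

$$E(\omega f\mid Z)=\ell(Z)E(af\mid Z),\qquad E(\omega^2\mid Z)\le nr^2\ell(Z).\tag{A.17}$$

Divide $[0,1]^d$ into $\lceil r^{-2/d}\rceil^d$ equal cubes. Let $\mathcal K$ be the projection in $L^2(\mu)$ onto piecewise polynomials of degree at most $\lfloor d/2\rfloor$, with kernel $\mathcal K(z,z')$. It is determined by $Q$. Moreover,

$$\iint\mathcal K^2\,d\mu\,d\mu=\operatorname{rank}\mathcal K\le Cr^{-2},\qquad\|\nu-\mathcal K\nu\|_\mu\le Cr.$$

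For bounded $f$ and $g$, define the following second-order statistic, of the type used by Robins, Li, Tchetgen, and van der Vaart (2008):

$$\hat\Gamma(f,g)=\frac1n\sum_i\omega_if_ig_i-\frac1{n(n-1)}\sum_{i\ne l}\omega_if_i\,\mathcal K(Z_i,Z_l)\,\omega_lg_l.$$

Its target is

$$\Gamma(f,g)=\int E(fg\mid Z)\,d\mu-\langle E(f\mid Z),\mathcal KE(g\mid Z)\rangle_\mu.$$

Because $|E(af\mid Z)-E(f\mid Z)|\le r\|f\|_\infty$ and $\mathcal K$ is a contraction, the bias is $O(r)$.

By (A.17), the first sum has variance $O(r^2)$. The two first-order projections of the U-statistic are $\omega f\,\mathcal KE(ag\mid Z)$ and the same expression with $f$ and $g$ exchanged. Each has second moment $O(nr^2)$. The kernel itself has second moment at most

$$C(nr^2)^2\iint\mathcal K^2\,d\mu\,d\mu=O(n^2r^2).$$

Hoeffding's variance formula now gives $E\{\hat\Gamma(f,g)-\Gamma(f,g)\}^2\le Cr^2$.

Apply this coordinatewise to $(X,X^T)$ and $(X,Y)$. We have

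$$\Gamma(X,X^T)\ge\int\operatorname{cov}(X\mid Z)\,d\mu\ge c_0I,$$

$$\Gamma(X,Y)-\Gamma(X,X^T)\beta=\langle E(X\mid Z),\nu-\mathcal K\nu\rangle_\mu=O(r).$$

Let $\check\beta$ minimize $|\hat\Gamma(X,Y)-\hat\Gamma(X,X^T)b|$ over $|b|\le1$. Then

$$c_0|\check\beta-\beta|\le2|\hat\Gamma(X,Y)-\hat\Gamma(X,X^T)\beta|+2\|\hat\Gamma(X,X^T)-\Gamma(X,X^T)\|.$$

The right side has expectation at most $Cr$.

*Lower bound.* We use Le Cam's two-point method. If two one-observation laws satisfy $\chi^2(P',P)\le1/n$, then $P'^n(\mathcal E)\le\{eP^n(\mathcal E)\}^{1/2}$ for all events $\mathcal E$. Under one of the two laws, any estimator therefore errs by at least $|\beta'-\beta|/2$ with probability above $1/5$.

We may take $p=1$, since further coordinates of $X$ can be independent random signs. Suppose that $1\le|Y|\le2$ and that the sign of $Y$ is symmetric and independent of $(|Y|,Z)$. For a function $u(|Y|,Z)$ with $|u|\le1$, let

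$$P(X=x\mid Y,Z)=\tfrac12(1+xu/Y),\qquad x=\pm1.\tag{A.18}$$

Then $X$ is a symmetric sign given $Z$, and $E(Y\mid X,Z)=XE(u\mid Z)$. If $E(u\mid Z)$ is a constant $\beta$, then (1) holds with $\nu=0$.

Let $r=r_n(Q)/2$, so that $nr^2E\{1/V_r(Z)\}<1$. Give $Z$ its law under $Q$. Let $|Y|-1$ be uniform on $(0,1)$ and independent of $Z$, and put $\pi(y,z)=q_z(|y|-1)$. Then $(Z,\pi)$ has law $Q$.

Put $k_z=r/V_r(z)$ and $u_0(s,z)=\min\{1,k_z/q_z(s)\}$, with $u_0=1$ where $q_z(s)=0$. We claim that $\int_0^1u_0\,ds\ge r$. If $q_z(r)\le k_z$, then $u_0=1$ on $(0,r]$. Otherwise $V_r(z)<\infty$ and $\int_r^1u_0\,ds=k_zV_r(z)=r$.

Let $u=ru_0/\int_0^1u_0\,ds$, evaluated at $s=|Y|-1$. Then $0\le u\le1$, $E(u\mid Z)=r$, and $\pi u\le k_Z$. Compare (A.18) for this $u$ with (A.18) for $u=0$. Both laws belong to $\mathcal P(Q)$, they have the same $\pi$, and their slopes are $r$ and 0. The chi-squared divergence for the observed data is

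$$E(\pi u^2/Y^2)\le E(k_Zu)=r^2E\{1/V_r(Z)\}<1/n.$$

This proves the lower bound.

*The remaining assertions.* As $r\downarrow0$, bounded convergence gives $E\{1/V_r(Z)\}\to E\{1/E(1/\pi\mid Z)\}$. Substituting $r=x/\sqrt n$ in (12) gives (13). Next, $r_n(Q)\to0$ exactly when $P\{V_r(Z)<\infty\}>0$ for every $r\in(0,1/2)$. Finally, $V_r(z)$ is finite if $P(\pi=0\mid Z=z)<r$, and infinite if that probability exceeds $r$. ∎

### A.6 Proof of Theorem 5

We combine Baire's category theorem with mixtures over fine partitions, a device familiar from Robins and Ritov (1997).

Let $\Theta$ be the set of triples $\theta=(\mathcal A,\beta,b)$, where $\mathcal A\subset[0,1]$ has positive Lebesgue measure, $|\beta|<1/8$, and $b$ is a measurable function with $|b|\le1/4$. Use the metric

$$\|1_{\mathcal A}-1_{\mathcal A'}\|_1+|\beta-\beta'|+\|b-b'\|_1.$$

Then $\Theta$ is an open subset of a complete metric space.

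Define $P_\theta$ by (A.18), with $Z$ uniform, as follows. If $Z\in\mathcal A$, then $|Y|=1$ and $u=\beta$. Otherwise $|Y|$ equals 1 or 2 with equal probability, and $u$ equals $b(Z)$ or $2\beta-b(Z)$, respectively. Each $P_\theta$ has slope $\beta$ and meets the conditions listed in the theorem. The map $\theta\mapsto P_\theta$ is continuous in total variation.

Suppose that $a_n(\check\beta_n-\beta)$ is bounded in probability under every $P_\theta$. Then the sets

$$\Theta_L=\{\theta:P_\theta(a_n|\check\beta_n-\beta|>L)\le1/4\text{ for all }n\},\qquad L=1,2,\dots,$$

cover $\Theta$. They are closed, because each probability is lower semicontinuous in $\theta$. By Baire's theorem, some $\Theta_L$ contains a ball, say with center $(\mathcal A_0,\beta_0,b_0)$.

Split $\mathcal A_0$ into $K$ parts of equal measure, and form $\mathcal A$ by deleting each part independently with probability $\varepsilon$. Consider two priors. Under the first, $\beta=\beta_0$, and $b=\beta_0$ on the deleted parts. Under the second, $\beta=\beta_0+\varepsilon^2$, and $b=\beta_0-2\varepsilon(1-\varepsilon)$ on the deleted parts. In both, $b=b_0$ elsewhere. For small fixed $\varepsilon$, both priors put mass tending to 1 on the ball as $K\to\infty$.

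Given $Z\notin\mathcal A_0$, the law of an observation is determined by $b_0$. Given $Z\in\mathcal A_0$, its prior average is determined by

$$P(|Y|=1\mid Z)=1-\varepsilon/2,\qquad E\{u1(|Y|=1)\mid Z\}=(1-\varepsilon/2)\beta_0,$$

and these are the same under both priors. The two mixture laws of the sample therefore agree on the event that no part contains two of the $Z_i$. Their total variation distance is at most $n^2/K$.

Fix $n$ with $a_n\varepsilon^2>2L$, and let $K\to\infty$. The events $\{a_n|\check\beta_n-\beta_0|\le L\}$ and $\{a_n|\check\beta_n-\beta_0-\varepsilon^2|\le L\}$ are disjoint. Yet each has probability at least $3/4-o(1)$ under the first mixture, a contradiction. ∎

### A.7 The Lower Bound for Case 1

Let $T=\{(2/5)\log n\}^{1/2}$ and

$$f(y)=\tfrac12\phi(T+3)\{1(-T-1<y\le-T)-1(-T-2<y\le-T-1)\}.$$

Replace the conditional density $\phi(y-x/2)$ of $Y$ by $\phi(y-x/2)+(2x-1)f(y)$. On the support of $f$ we have $\phi(y-x/2)\ge\phi(T+3)$, so the density ratio lies in $[1/2,3/2]$.

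Since $\int f=0$ and $\int yf(y)\,dy=\phi(T+3)/2$, model (1) still holds, with constant $\nu$. The slope increases by $\phi(T+3)=n^{-1/5-o(1)}$.

The law of $(Y,Z)$ is unchanged, so only complete cases contribute to the chi-squared divergence. It is at most

$$\Phi(-2T)\phi(T+3)\le e^{-5T^2/2}=1/n.$$

The two-point bound of Section A.5 gives the claim. ∎

## REFERENCES

Armstrong, T. B. (2014), "Weighted KS Statistics for Inference on Conditional Moment Inequalities," *Journal of Econometrics*, 181, 92–116.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993), *Efficient and Adaptive Estimation for Semiparametric Models*, Baltimore: Johns Hopkins University Press.

Burkholder, D. L. (1973), "Distribution Function Inequalities for Martingales," *The Annals of Probability*, 1, 19–42.

Carrasco, M., and Florens, J.-P. (2000), "Generalization of GMM to a Continuum of Moment Conditions," *Econometric Theory*, 16, 797–834.

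Cattaneo, M. D., Jansson, M., and Newey, W. K. (2018), "Alternative Asymptotics and the Partially Linear Model With Many Regressors," *Econometric Theory*, 34, 277–301.

Chamberlain, G. (1987), "Asymptotic Efficiency in Estimation With Conditional Moment Restrictions," *Journal of Econometrics*, 34, 305–334.

Crump, R. K., Hotz, V. J., Imbens, G. W., and Mitnik, O. A. (2009), "Dealing With Limited Overlap in Estimation of Average Treatment Effects," *Biometrika*, 96, 187–199.

Donald, S. G., and Newey, W. K. (1994), "Series Estimation of Semilinear Models," *Journal of Multivariate Analysis*, 50, 30–40.

Dorn, J. (2025), "How Much Weak Overlap Can Doubly Robust T-Statistics Handle?" arXiv:2504.13273.

Graham, B. S. (2011), "Efficiency Bounds for Missing Data Models With Semiparametric Restrictions," *Econometrica*, 79, 437–452.

Hristache, M., and Patilea, V. (2017), "Conditional Moment Models With Data Missing at Random," *Biometrika*, 104, 735–742.

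Khan, S., and Tamer, E. (2010), "Irregular Identification, Support Conditions, and Inverse Weight Estimation," *Econometrica*, 78, 2021–2042.

Liang, H., Wang, S., Robins, J. M., and Carroll, R. J. (2004), "Estimation in Partially Linear Models With Missing Covariates," *Journal of the American Statistical Association*, 99, 357–367.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2022), "Minimax Off-Policy Evaluation for Multi-Armed Bandits," *IEEE Transactions on Information Theory*, 68, 5314–5339.

Ma, X., and Wang, J. (2020), "Robust Inference Using Inverse Probability Weighting," *Journal of the American Statistical Association*, 115, 1851–1860.

Mou, W., Ding, P., Wainwright, M. J., and Bartlett, P. L. (2023), "Kernel-Based Off-Policy Estimation Without Overlap: Instance Optimality Beyond Semiparametric Efficiency," arXiv:2301.06240.

Newey, W. K. (2004), "Efficient Semiparametric Estimation via Moment Restrictions," *Econometrica*, 72, 1877–1897.

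Robins, J. M., Li, L., Tchetgen, E., and van der Vaart, A. (2008), "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," arXiv:0805.3040.

Robins, J. M., and Ritov, Y. (1997), "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16, 285–319.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994), "Estimation of Regression Coefficients When Some Regressors Are Not Always Observed," *Journal of the American Statistical Association*, 89, 846–866.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge, U.K.: Cambridge University Press.

Wang, Q. (2009), "Statistical Estimation in Partial Linear Models With Covariate Data Missing at Random," *Annals of the Institute of Statistical Mathematics*, 61, 47–84.
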